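# The Critical Width for Generalization of Adversarial Training in Shallow Neural Networks with Smooth Activation

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Wang and Arora [2024] proved that adversarial training of a smooth two-layer network generalizes for every distribution, initialization and threat model, provided the width is of order at least $(\eta T)^2$. Here $\eta$ is the step size and $T$ is the number of steps. We determine how much width this setting requires. To compete with a network of robust loss $L_*$ at distance $R$ from initialization, using $n$ examples, small steps and accurate attacks, width of order $R^4+(\eta TL_*/\log n)^2$ suffices, up to a sampling correction to $L_*$. The guarantee holds for the **last iterate**. On robustly separable data, it lowers the width needed for test loss $\widetilde O(1/n)$ from $n^2$ to **polylogarithmic in $n$**. We also show that **both terms are necessary for every non-affine $C^2$ activation** in this setting. A constant factor below the second threshold, adversarial training can turn a perfectly robust initialization into a network whose robust test error is close to one, while its robust training error stays zero.

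## 1 Introduction

Adversarial training [Madry et al., 2018] runs gradient descent on inputs chosen by an attacker. For a neural network, the objective is neither convex nor smooth, so classical stability arguments do not directly explain when it generalizes.

Zhang et al. [2024] gave an answer for two-layer networks with an $H$-smooth activation and logistic loss. They allow any distribution, initialization $W_0$ and perturbation sets. For inputs in the unit ball and attacks of precision $\beta$, their main theorem assumes

$$m\ge H^2\eta^2(T+1)^2,\qquad \alpha_1:=O\big(\eta\sqrt T+\eta T/n+\sqrt{\beta\eta T}\big)<1,$$

where $m$ is the width. It concludes that

$$\min_{t\le T}\mathbb E L_{rob}(W_t)\le\frac{1}{1-\alpha_1}\left[\mathbb E\min_U\Big(\widehat L_{rob}(U)+\frac{2\|U-W_0\|^2}{\eta T}\Big)+\frac\eta2+\beta\right].\tag{1}$$

This width grows quadratically with training time, however easy the problem is. It is also unclear whether generalization needs any width. Without an adversary it does not: each neuron moves by at most $\eta T/\sqrt m$, so Rademacher contraction bounds the expected gap by $O(\eta T/\sqrt n)$ for every $m$.

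We address both points. Our contributions are the following.

1. We prove stability and last-iterate generalization bounds that hold at every width. In the width, step-size and sampling terms, $\eta T$ is replaced by an *effective training time* that advances no faster than the training loss (Theorems 3.1 and 3.2).
2. We bound the effective time through an arbitrary comparator. The width requirement falls from $(\eta T)^2$ to $R^4+(\eta TL_*/\log n)^2$. Under a robust margin, polylogarithmic width and $\widetilde O(n)$ steps give loss $\widetilde O(1/n)$, whereas (1) needs $\widetilde\Omega(n^2)$ of each (Theorem 3.3 and its corollaries).
3. We prove that neither term can be reduced by more than a constant factor, for any activation with a point of nonzero continuous curvature (Section 3.2). Under general threat models, over-parameterization is therefore necessary to prevent overfitting.

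### 1.1 Related Work

**Stability Analysis.** Following Bousquet and Elisseeff [2002], Hardt et al. [2016] analyzed gradient methods on smooth losses. Bassily et al. [2020] treated non-smooth convex losses through monotonicity of subgradients, and Lemma A.2 adapts their recursion. Bounding average stability by cumulative training loss is an idea of Lei and Ying [2020], developed further by Schliserman and Koren [2022]. We analyze the last iterate by taking an earlier iterate as comparator, as Shamir and Zhang [2013] do.

**Width Requirements in Standard Training.** Richards and Rabbat [2021], Richards and Kuzborskij [2021] and Lei et al. [2022] exploit the weak convexity of wide networks. The closest work to our upper bound is that of Taheri and Thrampoulidis [2024], from whom we borrow the observation that negative curvature is proportional to the loss. For standard training they need width of order $R^4$, provided $R^2$ is at least $\eta T$ times the comparator's training loss. Their analysis uses smoothness of the objective, which the robust loss lacks.

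**Generalization of Adversarial Training.** Xing et al. [2021] and Xiao et al. [2022, 2024] give stability bounds for general classes of adversarial losses. Li and Telgarsky [2023] study shallow ReLU networks near a random initialization. For networks with arbitrary initialization and perturbation sets, (1) is the strongest published guarantee for full-batch adversarial training that we know.

**Lower Bounds.** Directions that harm only unseen examples appear in Shalev-Shwartz et al. [2009] and Feldman [2016]. Amir et al. [2021] showed that gradient descent can find such directions. Schliserman et al. [2025] steer it there by recording the sample in the iterate; see also Livni [2024] and Burla and Livni [2026]. We use both devices. Those constructions are convex, so their generalization gap vanishes when $\eta\to0$ with $\eta T\ll n$. Ours persists in that limit because it is driven by the curvature of the activation.

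## 2 Problem Setup

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm. The sample $S=(z_1,\dots,z_n)$ consists of i.i.d. examples $z_i=(x_i,y_i)\in\mathcal X\times\{\pm1\}$, where $\mathcal X$ lies in the unit ball. For a ball of radius $C_x$, multiply $\eta$ by $C_x^2$ and all distances between weights by $C_x$.

The network is

$$f(x;W)=\sum_{s=1}^m a_s\phi(\langle \mathbf w_s,x\rangle),\qquad |a_s|=m^{-1/2}.$$

The top weights $a_s$ are fixed, $|\phi'|\le1$, and $\phi'$ is $H$-Lipschitz. We set

$$\rho=H/\sqrt m,\qquad \tau=\eta T.$$

**Adversarial Attacks.** Each input $x$ has an arbitrary nonempty perturbation set $\mathcal B(x)\subseteq\mathcal X$. The robust margin of $z=(x,y)$ is $\inf_{\tilde x\in\mathcal B(x)}yf(\tilde x;W)$, and a robust error occurs when it is not positive. The robust loss $\ell_{rob}(z,W)$ is the logistic loss $\ell(u)=\ln(1+e^{-u})$ of this margin. Its population and sample means are $L_{rob}(W)$ and $\widehat L_{rob}(W)$.

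**Adversarial Training.** At step $t$, any measurable rule chooses points $\tilde x_{t,i}\in\mathcal B(x_i)$ such that

$$\tilde\ell_{t,i}:=\ell(y_if(\tilde x_{t,i};W_t))\ge\ell_{rob}(z_i,W_t)-\beta.$$

Let $G_{t,i}$ be the gradient of $W\mapsto\ell(y_if(\tilde x_{t,i};W))$ at $W_t$. The update is $W_{t+1}=W_t-\frac\eta n\sum_iG_{t,i}$. We call any such sequence a *run*.

**Effective Training Time.** Let $s_{t,i}=|\ell'(y_if(\tilde x_{t,i};W_t))|$, and define

$$\lambda_t=\frac1n\sum_is_{t,i},\qquad \Lambda_k=\eta\sum_{t<k}\lambda_t,\qquad I_i=\frac\eta n\sum_{t<T}s_{t,i}.$$

The effective training time is $\Lambda_T=\sum_iI_i\le\tau$. For a number $\Lambda\ge0$, put

$$K(\Lambda)=e^{\rho\Lambda},\qquad \alpha(\Lambda)=2K(\Lambda)\sqrt{\eta\Lambda+\beta\tau}.$$

We omit the argument when it is clear.

## 3 Main Result

Section 3.1 gives sufficient conditions on the width. Section 3.2 shows that they are necessary.

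### 3.1 Generalization Guarantees for Adversarial Training

The first two theorems place no condition on $m$.

**Theorem 3.1.** Consider two runs from $W_0$ on samples that differ at most in the $i$-th example. If $\Lambda_T,\Lambda_T'\le\Lambda$, then

$$\|W_T-W_T'\|\le\alpha+K(I_i+I_i').$$

**Theorem 3.2.** If $\Pr(\Lambda_T>\Lambda)\le\delta$, then

$$\mathbb EL_{rob}(W_T)\le\min\Big\{e^{\alpha}\,\mathbb E\widehat L_{rob}(W_T),\ e^{2\alpha}\,\mathbb E\min_{t\le T}\widehat L_{rob}(W_t)\Big\}+\frac{2K\Lambda}{n}+4\delta\tau.$$

At the width assumed by Zhang et al. [2024], we may take $\Lambda=\tau$ and $\delta=0$. Then $K\le e$, and Theorem 3.1 recovers their stability bound. Our main upper bound shows that $\Lambda$ can be much smaller.

**Theorem 3.3.** Fix any weights $U$, and let $R=\|U-W_0\|$ and $L_*=L_{rob}(U)$. Let $\bar L$ and $\delta$ satisfy $\Pr(\widehat L_{rob}(U)>\bar L)\le\delta$, and set

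$$\Lambda=\min\{\tau,\ 1+2R^2+8\tau\bar L\}.$$

If $m\ge4H^2R^4$, $\eta\le\frac12$ and $\alpha(\Lambda)\le\frac12$, then

$$\mathbb EL_{rob}(W_T)\le e^{2\alpha}\Big[(1+\rho R^2+\eta)L_*+\frac{R^2}{\tau}+\beta\Big]+\frac{2K\Lambda}{n}+4\delta\tau.$$

Once $m\ge H^2\Lambda^2$, we have $K\le e$, and the condition on $\alpha$ only asks that $\eta\Lambda+\beta\tau$ be a small constant. The theorem thus relaxes the step-size condition of (1) as well as its width condition. With smaller steps, a further logarithmic factor can be saved.

**Corollary 3.4.** Suppose $\ell_{rob}(z,U)\le B$ almost surely, and let $\bar L=2L_*+2B\ln(n)/n$. Let $n\ge2$, $\tau\le n$, $\eta+\beta\le n^{-5}/128$ and $\varepsilon\in(0,1)$. If

$$\sqrt m\ \ge\ H\max\Big\{1+2R^2,\ \frac{8\tau\bar L}{\varepsilon\ln n}\Big\},$$

then

$$\mathbb EL_{rob}(W_T)\le e^{2/n}\Big[(1+\rho R^2)L_*+\frac{R^2}\tau\Big]+O\Big(\frac{1+R^2+\tau\bar L}{n^{1-\varepsilon}}\Big).$$

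The gain over (1) is largest when some network fits the distribution well.

**Corollary 3.5.** There is an absolute constant $c>0$ with the following property. Suppose $\ell_{rob}(z,U)\le1/\tau$ almost surely and $R\ge1$. If $m\ge121H^2R^4$, $\eta\le c/R^2$ and $\beta\le c/\tau$, then

$$\mathbb EL_{rob}(W_T)=O\big(R^2/\tau+R^2/n\big).$$

For example, suppose a unit-norm $\bar U$ gives a robust margin $\gamma\in(0,1]$. That is, for some constant $c_0\ge0$, almost surely and for all $\tilde x\in\mathcal B(x)$,

$$y\langle\nabla f(\tilde x;W_0),\bar U\rangle\ge\gamma,\qquad yf(\tilde x;W_0)\ge-c_0.$$

Take $\tau=n$, $R=(1+c_0+\ln n)/\gamma$ and $U=W_0+R\bar U$. By the Taylor bound (2) below, $U$ has robust margin at least $\ln n$ at the stated width. We obtain

$$\mathbb EL_{rob}(W_T)=O\Big(\frac{\log^2n}{\gamma^2n}\Big)\quad\text{with}\quad m=O\Big(\frac{H^2\log^4n}{\gamma^4}\Big),\quad T=O\Big(\frac{n\log^2n}{\gamma^2}\Big).$$

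To certify the same rate from this comparator, (1) needs $\tau=\widetilde\Omega(n)$. That forces both $m$ and $T$ to be $\widetilde\Omega(n^2)$.

### 3.2 Lower Bounds on the Width

We now also assume that $\phi$ is $C^2$ near some point at which $\phi''\ne0$. This covers smoothed ReLU, softplus, tanh and every other non-affine $C^2$ activation allowed in Section 2. The constant $C\ge1$ depends only on $\phi$, and $m$ is a multiple of four. An *instance* consists of a distribution, finite perturbation sets, top weights and an initialization.

**Theorem 3.6.** Let $1/n\le p\le1/4$, and suppose that

$$m\ge C\ln^4(2/p),\qquad \tau p\ge C\sqrt m\,\ln(nm).$$

There is an instance with the following properties.

1. Every example has robust margin at least $1$ at $W_0$, and $L_{rob}(W_0)\le p$.
2. With probability at least $1-1/n-2e^{-np/12}$, every run with $\eta T=\tau$ and $\eta+\beta\le\exp(-C\tau p/\sqrt m)$ overfits. All its iterates have zero robust training error and $\widehat L_{rob}(W_t)\le2p$, but $W_T$ has robust test error at least $1-2p$.

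At the threshold, the restriction on $\eta+\beta$ is inverse polynomial in $nm$. Exact attacks and arbitrarily small steps are included. Combining the upper and lower bounds locates the critical width.

**Corollary 3.7.** Let $p\le1/4$ and $1/p\le\tau\le n^{1/3}$. Consider instances with $\ell_{rob}(z,W_0)\le1$ almost surely and $L_{rob}(W_0)\le p$. Let $\eta$ and $\beta$ be sufficiently small.

- If $\sqrt m\ge H\max\{1,64\tau p/\ln n\}$, then every such instance satisfies $\mathbb EL_{rob}(W_T)\le(1+O(n^{-1/6}))p$.
- If $C\ln^4(2/p)\le m\le(\tau p/(2C\ln n))^2$, then on some such instance the robust test error is at least $1-2p$ with probability $1-O(1/n)$.

The critical width is therefore $\Theta\big((\eta Tp/\log n)^2\big)$, jointly in the training time, loss level and sample size. The term $R^4$ is needed for a simpler reason, which concerns optimization.

**Proposition 3.8.** For every $\tau>0$ and $0<R\le\sqrt m/C$, there are an instance and weights $U$ with $\|U-W_0\|=R$ and $L_{rob}(U)\le\exp(-R^2/(C\sqrt m))$, such that $L_{rob}(W_t)\ge0.4$ for all $t\le T$ whenever $\eta$ and $\beta$ are sufficiently small.

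## 4 Proof Sketch

### 4.1 Generalization Guarantees

At step $t$, the negative curvature of the robust loss is at most $\rho\lambda_t$. The distance between two runs is therefore amplified by at most $e^{\rho\Lambda}$.

To bound $\Lambda_T$, we need the training loss to stay small after it becomes small. The robust loss admits no descent lemma. We instead show that every iterate is within distance $\alpha$ of the best earlier one, so its loss is at most $e^\alpha$ times larger. This estimate itself requires a bound on the effective time, and we prove the two together by induction.

### 4.2 Lower Bounds

We first close each perturbation set under a reflection. Averaging the gradients of two mirrored attacks cancels the linear part of the activation and leaves a model with curvature of order $m^{-1/2}$. An actual run does not average, but our stability estimate shows that it follows the averaged one.

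In this reduced model, most examples record their identities through tiny weight changes. The remaining fraction $p$ have one perturbation for each possible sample. The recording flips the sign of exactly one of their pre-activations, the one belonging to the observed sample. The attacker then alternates between that perturbation and the clean input. This amplifies a sample-specific direction at an exponential rate of order $p/\sqrt m$. After time $O(\sqrt m\log(nm)/p)$, that direction exposes almost every unseen example to attack.

## 5 Conclusion

For arbitrary initializations and threat models, the width required by adversarial training is governed by $R^4+(\eta TL_*/\log n)^2$, and each term is necessary. Our lower bound uses designed perturbation sets and a designed initialization in high dimension. It does not rule out better bounds for a particular norm or a random initialization. We also do not claim that our conditions on $\eta$ and $\beta$ are optimal.

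# Supplementary Material

## A Technical Theorems and Lemmas

The assumptions on $\phi$, applied to each neuron, give

$$\|\nabla f(x;W)\|\le1,\qquad |f(x;U)-f(x;W)-\langle\nabla f(x;W),U-W\rangle|\le\tfrac\rho2\|U-W\|^2.\tag{2}$$

In particular, the robust margin is $1$-Lipschitz in $W$. Since $|\ell'|\le\min\{1,\ell\}$, both $\ell$ and $\ln\ell$ are $1$-Lipschitz. Hence, for $a,b\ge0$,

$$\|W-W'\|\le a+b\quad\Longrightarrow\quad\ell_{rob}(z,W')\le e^a\ell_{rob}(z,W)+b.\tag{3}$$

Call $G$ an *$(s,\beta)$-gradient* of $F$ at $W$ if $\|G\|\le s\le1$ and

$$F(U)\ge F(W)-\beta+\langle G,U-W\rangle-\tfrac{\rho s}2\|U-W\|^2\quad\text{for all }U.$$

This property is preserved under averaging, and when $\beta$ or $s\le1$ is increased.

**Lemma A.1.** We have $\|G_{t,i}\|\le s_{t,i}\le\min\{1,\tilde\ell_{t,i}\}$. Moreover, for every $U$,

$$\ell_{rob}(z_i,U)\ge\tilde\ell_{t,i}+\langle G_{t,i},U-W_t\rangle-\tfrac{\rho s_{t,i}}2\|U-W_t\|^2.$$

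Thus $G_{t,i}$ is an $(s_{t,i},\beta)$-gradient of $\ell_{rob}(z_i,\cdot)$ at $W_t$.

*Proof.* The first claim follows from (2) and $|\ell'|\le\min\{1,\ell\}$. By convexity of $\ell$,

$$\ell_{rob}(z_i,U)\ge\ell(y_if(\tilde x_{t,i};U))\ge\tilde\ell_{t,i}-s_{t,i}y_i\big(f(\tilde x_{t,i};U)-f(\tilde x_{t,i};W_t)\big).$$

Now apply (2). □

Write $\tilde L_t=\frac1n\sum_i\tilde\ell_{t,i}$, so that $\lambda_t\le\tilde L_t\le\widehat L_{rob}(W_t)\le\tilde L_t+\beta$. Expanding the square and using Lemma A.1 gives, for every $U$,

$$\|W_{t+1}-U\|^2\le(1+\rho\eta\lambda_t)\|W_t-U\|^2+\eta^2\lambda_t+2\eta\big(\widehat L_{rob}(U)-\tilde L_t\big).\tag{4}$$

**Lemma A.2.** Let two sequences start at the same point and satisfy

$$W_{t+1}=W_t-\eta G_t+E_t,\qquad W'_{t+1}=W'_t-\eta G'_t+E'_t.$$

Suppose $G_t$ is a $(\lambda_t,\beta)$-gradient of a function $F$ at $W_t$, and $G'_t$ is a $(\lambda'_t,\beta)$-gradient of $F$ at $W'_t$. If $k\le T$ and both $\eta\sum_{t<k}\lambda_t$ and $\eta\sum_{t<k}\lambda'_t$ are at most $\Lambda$, then

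$$\|W_k-W'_k\|\le\alpha+K\sum_{t<k}(\|E_t\|+\|E'_t\|).$$

*Proof.* Let $\Delta_t=W_t-W'_t$. Adding the two gradient inequalities gives

$$\langle G_t-G'_t,\Delta_t\rangle\ge-2\beta-\tfrac\rho2(\lambda_t+\lambda'_t)\|\Delta_t\|^2.$$

Put $r_t=\rho\eta(\lambda_t+\lambda'_t)$, $q_t=2\eta^2(\lambda_t+\lambda'_t)+4\eta\beta$ and $d_t=\|E_t\|+\|E'_t\|$. Since $\|G_t-G'_t\|^2\le2(\lambda_t+\lambda'_t)$, we get

$$\|\Delta_{t+1}\|\le\sqrt{(1+r_t)\|\Delta_t\|^2+q_t}+d_t.$$

Nonnegative numbers satisfy $\sqrt{(\sqrt Q+D)^2+q}\le\sqrt{Q+q}+D$. Induction therefore yields

$$\|\Delta_k\|\le\prod_{t<k}(1+r_t)^{1/2}\bigg(\Big(\sum_{t<k}q_t\Big)^{1/2}+\sum_{t<k}d_t\bigg).$$

The product is at most $K$, and $\sum_{t<k}q_t\le4(\eta\Lambda+\beta\tau)$. □

**Lemma A.3.** Suppose $k\le T$ and $\Lambda_k\le\Lambda$. Let $j$ minimize $\widehat L_{rob}(W_t)$ over $t\le k$. Then $\|W_k-W_j\|\le\alpha$, and hence $\widehat L_{rob}(W_k)\le e^\alpha\min_{t\le k}\widehat L_{rob}(W_t)$.

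*Proof.* For $j\le t<k$ we have $\widehat L_{rob}(W_j)-\tilde L_t\le\beta$. Iterating (4) from time $j$ with $U=W_j$ gives

$$\|W_k-W_j\|^2\le K(\eta\Lambda+2\beta\tau)\le\alpha^2.$$

The second claim follows from (3). □

## B Missing Proofs in Section 3.1

*Proof of Theorem 3.1.* Apply Lemma A.2 with

$$F=\frac1n\sum_{j\ne i}\ell_{rob}(z_j,\cdot),\qquad G_t=\frac1n\sum_{j\ne i}G_{t,j},\qquad E_t=-\frac\eta nG_{t,i},$$

and likewise for the second run. By Lemma A.1, its hypotheses hold and $\sum_t(\|E_t\|+\|E'_t\|)\le I_i+I'_i$. □

*Proof of Theorem 3.2.* Fix $i$, and let primes denote the run in which $z_i$ is replaced by an independent copy. The two runs have the same distribution, and $\mathbb EL_{rob}(W_T)=\mathbb E\ell_{rob}(z_i,W'_T)$.

Let $(\bar W,a)$ be either $(W_T,\alpha)$ or $(W_j,2\alpha)$, where $j$ minimizes the training loss over $t\le T$. Define the events $\mathcal G=\{\Lambda_T\le\Lambda\}$ and $\mathcal G'=\{\Lambda'_T\le\Lambda\}$. On $\mathcal G\cap\mathcal G'$, Theorem 3.1 and Lemma A.3 give

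$$\|W'_T-\bar W\|\le a+K(I_i+I'_i).$$

The same distance is always at most $2\tau$. By (3),

$$\ell_{rob}(z_i,W'_T)\le e^a\ell_{rob}(z_i,\bar W)+K(I_i\mathbf 1_{\mathcal G}+I'_i\mathbf 1_{\mathcal G'})+2\tau(\mathbf 1_{\mathcal G^c}+\mathbf 1_{\mathcal G'^c}).$$

Take expectations and average over $i$. The result follows because $\mathbb E[I'_i\mathbf 1_{\mathcal G'}]=\mathbb E[I_i\mathbf 1_{\mathcal G}]$ and $\sum_iI_i\mathbf 1_{\mathcal G}\le\Lambda$. □

The next lemma controls the optimization error and the effective time on a fixed sample.

**Lemma B.1.** Let $R=\|U-W_0\|$ and $\hat L=\widehat L_{rob}(U)$. Suppose $\rho R^2\le\frac12$ and $\eta\le\frac12$.

(a) We have $\min_{t<T}\widehat L_{rob}(W_t)\le(1+\rho R^2+\eta)\hat L+R^2/\tau+\beta$.

(b) If $\Lambda\ge1+2R^2+8\tau\hat L$ and $\alpha(\Lambda)\le\frac12$, then $\Lambda_T\le\Lambda$.

*Proof.* Let $D_t=\|W_t-U\|^2$ and $\vartheta=(\rho R^2+\eta)/2\le\frac12$. Whenever $D_t\le R^2$, inequality (4) and $\lambda_t\le\tilde L_t$ give

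$$D_{t+1}\le D_t+2\eta\big(\hat L-(1-\vartheta)\tilde L_t\big).\tag{5}$$

(a) Suppose $(1-\vartheta)\tilde L_t>\hat L+R^2/(2\tau)$ for every $t<T$. Induction with (5) gives $D_{t+1}<D_t-R^2/T$, and so $D_T<0$, which is impossible. The reverse inequality therefore holds at some $t$. The claim follows from $(1-\vartheta)^{-1}\le1+2\vartheta\le2$.

(b) Let $t_*$ be the first $t<T$ with $\tilde L_t\le4\hat L$, or $T$ if there is none. For $t<t_*$, induction with (5) gives $D_{t+1}\le D_t-\eta\tilde L_t/2$. Hence $\Lambda_{t_*}\le2R^2$.

We claim that, for $t_*\le t\le T$,

$$\Lambda_t\le2R^2+\eta(t-t_*)(8\hat L+2\beta).$$

The right side is at most $\Lambda$, because $\alpha\le\frac12$ implies $2\beta\tau\le1$. If the claim holds at some $t<T$, Lemma A.3 applies and gives

$$\lambda_t\le\widehat L_{rob}(W_t)\le2\widehat L_{rob}(W_{t_*})\le8\hat L+2\beta.$$

So the claim holds at $t+1$. □

*Proof of Theorem 3.3.* If $\Lambda=\tau$, then $\Lambda_T\le\Lambda$ always. Otherwise, Lemma B.1(b) gives $\Lambda_T\le\Lambda$ whenever $\widehat L_{rob}(U)\le\bar L$. In both cases $\Pr(\Lambda_T>\Lambda)\le\delta$. Combine Theorem 3.2 with Lemma B.1(a) and $\mathbb E\widehat L_{rob}(U)=L_*$. □

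*Proof of Corollary 3.4.* For a random variable $X\in[0,B]$, convexity gives $\mathbb Ee^{X/B}\le e^{2\mathbb EX/B}$. By Markov's inequality, Theorem 3.3 therefore admits $\delta=n^{-2}$.

The width condition gives $\rho R^2\le\frac12$ and $K\le en^\varepsilon$. Since $\Lambda\le\tau\le n$,

$$\alpha\le2en\sqrt{(\eta+\beta)n}\le\frac1{2n}.$$

Substitute these bounds into Theorem 3.3. □

*Proof of Corollary 3.5.* Take $\bar L=1/\tau$ and $\delta=0$ in Theorem 3.3. Then $\Lambda\le11R^2$, $K\le e$ and $\alpha\le2e\sqrt{12c}$. The last quantity is at most $\frac12$ for small $c$. □

## C Missing Proofs in Section 3.2

### C.1 A Reduced Model

Choose a point $b$ near which $\phi$ is $C^2$, with $\phi''(b)\ne0$. After moving $b$ slightly, we also have $\phi'(b)\ne0$. Negating the top weights has the same effect as negating $\phi$, so we may assume $\phi''(b)>0$.

Put $h=2\phi''(b)/3$. Fix $r>0$ so small that $h\le\phi''\le2h$ on $[b-2r,b+2r]$, and that the range of $\phi$ contains $[\phi(b)-2hr^2,\phi(b)+2hr^2]$. Define

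$$\mu=\sqrt{2/m},\qquad\nu=h/\sqrt m,\qquad\psi(v)=\frac{\sqrt m}4\big[\phi(b+\mu v)+\phi(b-\mu v)-2\phi(b)\big].$$

The function $\psi$ is even and satisfies $|\psi'|\le1$. For $0\le v\le r\sqrt m$,

$$\nu v\le\psi'(v)\le2\nu v,\qquad \nu v^2/2\le\psi(v)\le\nu v^2.\tag{6}$$

A *probe* is a function on $\mathbb R^d$ of the form

$$w\mapsto c+\psi(u+\langle w,x\rangle),\qquad\|x\|\le\tfrac12,\quad|c|\le hr^2\sqrt m.$$

We specify each example by a finite set of probes. A *reduced run* starts at $w_0=0$. At each step it selects a probe $(c_i,u_i,x_i)$ of minimum value for each sampled example, and updates

$$w_{t+1}=w_t+\frac\eta n\sum_i\big|\ell'(c_i+\psi(v_i))\big|\,\psi'(v_i)\,x_i,\qquad v_i=u_i+\langle w_t,x_i\rangle.$$

**Realizing probes by the network.** Split the neurons into groups of sizes $m/4$, $m/4$ and $m/2$, with top-weight signs $+$, $+$ and $-$. For a small $\omega>0$, let $W(w)$ assign to the three groups the following weights in $\mathbb R^{d+3}$:

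$$(\mu w,\ \omega^{-1},0,0),\qquad(-\mu w,\ 0,\omega^{-1},0),\qquad(0,\ 0,0,\omega^{-1}).$$

The map $w\mapsto W(w)$ is an isometry. We set $W_0=W(0)$.

Given a probe, choose $b_0$ with $\frac{\sqrt m}2(\phi(b)-\phi(b_0))=c$, and form the two inputs

$$X^\pm=\big(\pm x,\ \omega(b\pm\mu u),\ \omega(b\mp\mu u),\ \omega b_0\big).$$

Substitution gives $f(X^\pm;W(w))=c+\psi(u+\langle w,x\rangle)$.

Each example has label $+1$. Its perturbation set consists of both inputs of each of its probes, and its clean input is $X^+$ for its first probe. Its robust margin at $W(w)$ is then the minimum of its probes at $w$.

**Lemma C.1.** Fix finitely many such examples and numbers $q,\tau>0$. For sufficiently small $\omega$, all inputs lie in the unit ball, and the following holds for every sample. Suppose $\eta T=\tau$ and $\alpha(2q\tau)\le\frac14$. If a reduced run has $\widehat L_{rob}(W(w_t))\le q$ for all $t\le T$, then every run of adversarial training satisfies

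$$\|W_t-W(w_t)\|\le\tfrac12\quad\text{for all }t\le T.$$

*Proof.* Let $\Lambda=2q\tau$. Choose $\omega$ so that the last three coordinates of every input have norm at most $\omega'=\min\{\frac12,1/(4K\tau)\}$.

Consider a probe, and let $v=u+\langle w,x\rangle$. Average the gradients $\nabla f(X^+;W(w))$ and $\nabla f(X^-;W(w))$. For a neuron in the first group, the first $d$ coordinates of the average are

$$\frac{\phi'(b+\mu v)-\phi'(b-\mu v)}{2\sqrt m}\,x=\mu\psi'(v)x.$$

For the second group they are $-\mu\psi'(v)x$, and for the third they vanish. The remaining coordinates have total norm at most $\omega'$.

Both inputs of a minimizing probe are exact attacks at $W(w_t)$. Let $G'_t$ be the loss gradient averaged over these two inputs and over the sample. By Lemma A.1, it is a $(\lambda'_t,0)$-gradient of $\widehat L_{rob}$ with $\lambda'_t\le q$. The computation above shows that

$$W(w_{t+1})=W(w_t)-\eta G'_t+E'_t,\qquad\|E'_t\|\le\eta\omega'.$$

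Suppose the conclusion holds for all $t<k$. By (3), the actual run has $\lambda_t\le e^{1/2}q\le2q$ at those times. Lemma A.2 then gives $\|W_k-W(w_k)\|\le\alpha+K\tau\omega'\le\frac12$. □

### C.2 Proof of Theorem 3.6

Below, "for large $m$" means that $m$ exceeds a constant depending only on $\phi$. This is ensured by taking $C$ large. In particular, $\nu\le1$.

**The instance.** Set

$$N=n^3,\quad A=\ln\frac2p,\quad\xi=\frac pn,\quad\sigma=\frac{\xi\sqrt\nu}{200N},\quad\zeta=\sigma\xi,\quad u_*=\frac{r\sqrt m}2,\quad c_1=\frac{hr}4.$$

By (6), $c_1\le\psi'\le1$ on $[u_*/2,2u_*]$. The hypotheses imply $\eta\le1/(200N)$.

Take orthonormal vectors $\mathbf e_0$, $\mathbf e_j$ for $j\in[N]$, and $\mathbf e_V$ for nonempty $V\subseteq[N]$. Write $w[0]$, $w[j]$ and $w[V]$ for the corresponding coordinates. Define the unit vectors

$$\mathbf v_V=\sqrt{1-\sigma^2N}\,\mathbf e_V+\sigma\Big(\sum_{j\in V}\mathbf e_j-\sum_{j\in[N]\setminus V}\mathbf e_j\Big).$$

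For $V\ne V'$ they satisfy $|\langle\mathbf v_V,\mathbf v_{V'}\rangle|\le\sigma^2N$. Define also the affine functions

$$P(w)=w[0]+\zeta/4,\qquad Z_V(w)=\langle w,\mathbf v_V\rangle-\zeta(|V|-\tfrac12).$$

There are $N$ *markers*, each of probability $(1-p)/N$. Marker $j$ has three kinds of probe:

- a *write* probe $A+\psi(u_*+w[j]/2)-\psi(u_*)$;
- a constant *stop* probe $A+\psi(u_*+\xi/2)-\psi(u_*)$;
- a *trap* probe $A+1+\psi(u_*-w[V]/2)-\psi(u_*)$ for each $V$ with $j\notin V$.

There is also one *amplifier*, of probability $p$. Its probes are

$$1+\psi(P/4),\qquad1+\psi\big((P-Z_V)/4\big)\ \text{ for each }V,\qquad\text{and the constant }2.$$

All offsets are admissible, because $\psi(u_*)\le hr^2\sqrt m/4$ and $m\ge CA^4$.

At $w=0$, the markers have margin $A\ge1$ and the amplifier has margin at least $1$. Since $\ell(A)\le p/2$ and $\ell(1)<1/3$, property 1 follows.

**The sample.** With probability at least $1-1/n-2e^{-np/12}$, no marker is drawn twice and the fraction $\hat p$ of amplifiers lies in $[p/2,3p/2]$. This follows from a union bound over pairs and the Chernoff bound. Fix such a sample, and let $J\ne\emptyset$ be its set of markers.

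**One step of the reduced run.** We will show by induction that

$$w_t=\pi\xi\sum_{j\in J}\mathbf e_j+\theta\,\mathbf e_0+\kappa\,\mathbf v_J$$

for time-dependent scalars $\pi,\theta,\kappa$, with

$$0\le\pi\le1+\frac1{100N},\qquad0<P\le\frac{24}{\sqrt\nu},\qquad|\kappa|\le\frac{24}{\sqrt\nu}.\tag{7}$$

In such a state, $w[j]=\pi\xi+\sigma\kappa$ for $j\in J$, and $w[V]=0$ for $V\ne J$. The identity $|J\cap V|-|J\setminus V|=|V|-|V\triangle J|$ gives

$$Z_J=\kappa+\zeta\big(\tfrac12+(\pi-1)|J|\big).\tag{8}$$

For $V\ne J$, the same identity and $|\kappa|\sigma^2N\le\zeta/8$ give

$$-1\le-3N\zeta\le Z_V\le\zeta\big(-\tfrac12+(\pi-1)(|V|-1)+\tfrac18\big)<0.$$

The arguments of $\psi$ in the amplifier probes are thus $O(m^{1/4})$, and those in the marker probes are $u_*\pm O(m^{1/4})$. For large $m$, they lie in $[-r\sqrt m,r\sqrt m]$ and $[u_*/2,2u_*]$ respectively.

Since $P-Z_V>P>0$, the amplifier never selects a probe with $V\ne J$. Every trap probe of a sampled marker has $V\ne J$, so it equals $A+1$ and exceeds the stop probe. A sampled marker therefore selects its write probe if $w[j]<\xi$. Otherwise we let it select its stop probe.

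Put $Q=Z_J-P$ and $M=\min\{P,|Q|\}$. If $\psi(M/4)\ge1$, we let the amplifier select its constant probe. Otherwise the amplifiers together add to $w$ the vector

$$g\,\mathbf e_0\ \text{ if }P\le|Q|,\qquad \operatorname{sign}(Q)\,g\,(\mathbf v_J-\mathbf e_0)\ \text{ if }P>|Q|,$$

where $g=\frac{\eta\hat p}4|\ell'(1+\psi(M/4))|\,\psi'(M/4)$. By (6) and $|\ell'(2)|\ge1/9$,

$$\frac{\eta p\nu M}{288}\le g\le\frac{\eta\nu M}8.\tag{9}$$

These updates preserve the form of $w_t$. We verify (7) in two phases.

**Phase 1: recording the sample.** This phase lasts while $w[j]<\xi$ for $j\in J$. We maintain, together with (7), the bound

$$|\theta|,|\kappa|\le\pi\zeta/200.\tag{10}$$

Both hold initially. Under (10), $|w[j]/\xi-\pi|\le\pi\sigma^2/200$. During this phase we therefore have $w[j]\ge0$ and $\pi\le1+\sigma^2$.

The write probe then has value in $[A,A+1]$, where $p/6\le|\ell'|\le p/2$. Each step increases $\pi$ by an amount between $c_1\eta/12$ and $\eta/4$. Meanwhile, $\theta$ and $\kappa$ change by at most $g\le\eta\nu\zeta$. For large $m$ we have $\nu\le c_1/2400$, so (10) is preserved. The new value of $\pi$ is at most $1+\sigma^2+\eta\le1+1/(100N)$, so (7) is preserved too.

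The phase ends after at most $24/(c_1\eta)$ steps. At its end $w[j]\ge\xi$, so $\pi\ge1-\sigma^2$ and hence $|\pi-1|\le1/(100N)$. By (8) and (10),

$$P\in[0.24\zeta,0.26\zeta],\qquad Q\in[0.22\zeta,0.28\zeta].$$

**Phase 2: amplification.** We maintain $P,Q>0$ and $\frac12\le P/Q\le2$. As long as $Q>0$, the coefficient $\kappa$ cannot decrease. The markers therefore keep selecting their stop probes, and $\pi$ is constant. Until $\psi(M/4)\ge1$, each step is

$$(P,Q)\mapsto\begin{cases}(P+g,\ Q-g)&\text{if }P\le Q,\\(P-g,\ Q+2g)&\text{if }P>Q.\end{cases}$$

Since $g\le M/8$, the smaller coordinate moves into $[M,5M/4]$ and the larger into $[7M/8,2M]$. This preserves positivity and the ratio bound.

A step is taken only when $\psi(M/4)<1$, which by (6) forces $M<6/\sqrt\nu$. Hence $P,Q\le12/\sqrt\nu$ throughout. By (8), $-\zeta\le\kappa\le P+Q\le24/\sqrt\nu$. This completes the proof of (7).

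Let $\Phi=3P+2Q$. Either kind of step increases $\Phi$ by exactly $g$, and $\Phi\le8M$. By (9), each step multiplies $\Phi$ by at least $1+\eta p\nu/2304$. Initially $\Phi\ge\zeta$, and always $\Phi\le60/\sqrt\nu$. The number of steps is thus at most

$$\frac{4608}{\eta p\nu}\ln\frac{60}{\zeta\sqrt\nu}=O\Big(\frac{\sqrt m\,\ln(nm)}{\eta p}\Big),$$

where we used $\zeta\sqrt\nu\ge h/(200n^7\sqrt m)$. For large $C$, both phases end by step $T$. From then on, every sampled example selects a constant probe and $w_t$ stays fixed.

**The final state.** At the end, $\psi(M/4)\ge1$, so $M\ge4/\sqrt\nu$ by (6). By (8), $\kappa\ge2M-\zeta\ge7/\sqrt\nu$, and hence $w_T[J]\ge4/\sqrt\nu$. Every marker $j\notin J$ has a trap probe indexed by $J$. Its value is at most

$$A+1-2c_1/\sqrt\nu\le-1,$$

because $m\ge CA^4$.

At all times, the sampled markers have margin at least $A$ and the amplifier has margin at least $1$. Thus

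$$\widehat L_{rob}(W(w_t))\le p/2+\hat p/3\le p.$$

**Transfer to the actual run.** Let $\chi=\tau p/\sqrt m\ge\ln(nm)$. Then $\tau\le\chi nm\le e^{2\chi}$, and for large $C$,

$$\alpha(2p\tau)\le2e^{2H\chi}\sqrt{(\eta+\beta)\tau}\le2e^{(2H+1-C/2)\chi}\le\tfrac14.$$

Lemma C.1 with $q=p$ gives $\|W_t-W(w_t)\|\le\frac12$ for all $t\le T$. All robust training margins are therefore at least $\frac12$, and (3) gives $\widehat L_{rob}(W_t)\le2p$.

At $W_T$, every unsampled marker has robust margin at most $-\frac12$. These markers have total probability at least $(1-p)(1-n/N)\ge1-2p$. □

### C.3 Remaining Proofs

*Proof of Corollary 3.7.* The hypotheses give $p\ge n^{-1/3}\ge\ln(n)/n$.

For the first claim, apply Corollary 3.4 with $U=W_0$, $B=1$ and $\varepsilon=\frac12$. Then $\bar L\le4p$, and the additive term is $O(\tau p/\sqrt n)=O(pn^{-1/6})$.

For the second claim, $m\le\tau^2\le n$ gives $\ln(nm)\le2\ln n$. Theorem 3.6 therefore applies, and its failure probability is $O(1/n)$ because $np\ge n^{2/3}$. □

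*Proof of Proposition 3.8.* Take $d=1$ and a single example whose only probe is $\psi(w/2)$. Since $\psi'(0)=0$, the reduced run stays at $0$. By Lemma C.1 with $q=\ln2$, for small $\eta$ and $\beta$ every iterate has robust margin at most $\frac12$. Its loss is then at least $\ell(\frac12)>0.4$.

The comparator $U=W(R)$ is at distance $R$ from $W_0$. For $R\le r\sqrt m$, inequality (6) gives

$$L_{rob}(U)=\ell(\psi(R/2))\le\exp\big(-hR^2/(8\sqrt m)\big).\qquad□$$
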